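# A short convergence proof for the modified Tseng splitting algorithms in 2-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Cholamjiak and Sunthrayuth studied two Tseng type algorithms with adaptive step sizes for the sum of a Lipschitz monotone operator and a maximal monotone operator on a 2-uniformly convex and uniformly smooth Banach space. Assuming that the sum has a zero, they proved that the first algorithm converges weakly if the duality mapping is weakly sequentially continuous, and that its Halpern variant converges strongly if the anchoring weights tend to zero and are not summable. We give short, self-contained proofs of both theorems under the original hypotheses. Strong convergence follows from one recursion, in which the residual acts as a penalty term. The argument needs no case distinction, no preliminary bound on the iterates and no estimate of the distance between consecutive iterates.

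**Keywords:** maximal monotone operator; Banach space; Tseng's method; Halpern iteration; strong convergence

**Mathematics Subject Classification:** 47H05, 47J25

## 1. Introduction

Consider a real Banach space $E$, its dual $E^*$, and monotone operators $A:E\to E^*$ and $B:E\to2^{E^*}$. The *monotone inclusion problem* is to

$$\text{find } p\in E \text{ such that } 0\in(A+B)p. \tag{1.1}$$

We write $S$ for its solution set. Variational inequalities and composite convex minimization are two familiar instances.

In Hilbert space, the standard convergence theory of the forward-backward method [10] requires $A$ to be cocoercive. Tseng [19] treated Lipschitz monotone $A$ by adding a correction step:

$$y_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n). \tag{1.2}$$

In 2019, Shehu [17] carried (1.2) over to 2-uniformly convex and uniformly smooth spaces, together with a strongly convergent variant anchored in the manner of Halpern [7]. His step sizes require either the Lipschitz constant or a linesearch. In 2021, Yang, Cholamjiak and Sunthrayuth [22] removed both requirements by an adaptive rule. Their main results [22, Theorems 3.4 and 3.5] are Theorems 3.4 and 3.6 below.

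Strong convergence is the harder part. With the duality mapping $J$ and the functional $\phi$ recalled in Section 2, the proofs in [17, 22] rest on the recursion

$$\phi(p,x_{n+1})\le(1-\alpha_n)\phi(p,x_n)+2\alpha_n\langle x_{n+1}-p,Ju-Jp\rangle, \tag{1.3}$$

where $u$ is the anchor and $p$ is its generalized projection onto $S$. They consist of five steps:

1. prove that the iterates are bounded;
2. derive (1.3) from an inequality for Alber's functional $V$ [1];
3. separate two cases, using Maingé's lemma [11], to find indices along which $x_n-y_n\to0$;
4. pass from $x_n$ to $x_{n+1}$ by the uniform continuity of $J^{-1}$ on bounded sets;
5. estimate the pairing in (1.3) by the variational characterization of the generalized projection.

The general Halpern theorem of Aoyama, Kimura and Kohsaka [2, Theorem 4.1] is proved along the same lines. Step 3 can be moved into a lemma on real sequences, as was done by Saejung and Yotkaew [16]; see also [4, Lemma 3.1] for a recent lemma used in $\mathbb R^n$. Applying such a lemma to (1.3) leaves the other steps in place.

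In this paper we dispense with all five steps. We measure the error at the point $z_n$ produced by the Tseng step, before anchoring, and replace (1.3) by

$$\phi(p,z_{n+1})\le(1-\alpha_n)\phi(p,z_n)+\alpha_n\Big[\phi(p,u)-\phi(x_{n+1},u)-\frac{\delta}{\alpha_n}\|x_{n+1}-y_{n+1}\|^2\Big], \tag{1.4}$$

which holds for some $\delta>0$ and all large $n$. The bracket compares the minimum of $\phi(\cdot,u)$ on $S$ with a penalized value of the same function. The function and the penalty are evaluated at the *same* point $x_{n+1}$, and the penalty weight tends to infinity. One weak compactness argument therefore shows that the bracket has nonpositive upper limit. We also avoid the theorem on the maximality of $A+B$, which is used in [17, 22].

The contribution is this route through (1.4). The theorems belong to [22], and the individual devices have precedents.

- Lemma 3.2 is a form of Minty's argument [12], and Lemma 3.3(i) is the relative-error computation of Solodov and Svaiter [18].
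- The proof of weak convergence adapts Opial's argument [13].
- The identity behind (3.7) is the usual decomposition of a Bregman distance about a mean (compare [3]). The final scalar estimate is a case of Xu's lemma [21], which we prove directly.
- Dividing the residual by $\alpha_n$ is a known device in Hilbert space; see [6] for a recent instance. The correspondence between Halpern iterates and their intermediate points is discussed in [9].
- Identifying a limit by lower semicontinuity is familiar from penalty methods and hybrid projection methods such as [8].

Section 2 fixes the notation and the background facts. Section 3 contains the complete proofs, and Section 4 recovers the theoretical applications of [22]. Since the algorithms are unchanged, we refer to [22] for numerical experiments.

## 2. Preliminaries

Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space. We write $\langle x,f\rangle=f(x)$, and use $\to$ and $\rightharpoonup$ for strong and weak convergence. The *normalized duality mapping* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies that $Jx_n$ converges weak\* to $Jx$.

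An operator $T:E\to2^{E^*}$ is *monotone* if $\langle x-y,f-g\rangle\ge0$ whenever $f\in Tx$ and $g\in Ty$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Beyond elementary functional analysis, Section 3 uses only the following classical facts, which also underlie the definition of the algorithms.

**(F1)** [5] The space $E$ is reflexive. The mapping $J$ is a bijection, it is norm-to-norm uniformly continuous on bounded sets, and $J^{-1}$ is the duality mapping of $E^*$.

**(F2)** [14] If $B$ is maximal monotone and $\lambda>0$, then $(J+\lambda B)^{-1}$ is single-valued and defined on all of $E^*$.

**(F3)** [20] Since $E$ is 2-uniformly convex, and hence $E^*$ is 2-uniformly smooth, there are $c,\kappa>0$ such that

$$\|x-y\|^2\ge\|x\|^2-2\langle y,Jx\rangle+c\|y\|^2,\qquad x,y\in E, \tag{2.1}$$

$$\|f-g\|^2\le\|f\|^2-2\langle J^{-1}f,g\rangle+\kappa\|g\|^2,\qquad f,g\in E^*. \tag{2.2}$$

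We fix any such $c$ and $\kappa$. They are the constants that enter the algorithms of [22].

**Definition 2.1.** [1] For $x,y\in E$, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The minimizer of $\phi(\cdot,u)$ over a nonempty closed convex set $C$ is called the *generalized projection* $\Pi_C(u)$.

Taking the pair $(y,y-x)$ in (2.1) and the pair $(Jx,Jx-Jy)$ in (2.2) rewrites these inequalities as

$$c\|x-y\|^2\le\phi(x,y)\le\kappa\|Jx-Jy\|^2. \tag{2.3}$$

In particular, $\phi(\cdot,u)$ is nonnegative and has bounded sublevel sets. Being convex and continuous, it is also weakly lower semicontinuous.

Expanding the definition gives the three-point identity

$$\phi(p,x)=\phi(p,y)+\phi(y,x)+2\langle p-y,Jy-Jx\rangle. \tag{2.4}$$

Its case $p=x$, together with (2.3), gives

$$\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2. \tag{2.5}$$

## 3. Main results

We work under the hypotheses of [22].

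**Assumption 3.1.**

- (A1) $E$ is a real 2-uniformly convex and uniformly smooth Banach space.
- (A2) $A:E\to E^*$ is monotone and $L$-Lipschitz for some $L>0$, and $B:E\to2^{E^*}$ is maximal monotone.
- (A3) $S=(A+B)^{-1}0$ is nonempty.

---

**Algorithm 1** (Tseng type [22]).

**Step 0.** Fix $x_1\in E$, $\lambda_1>0$, $\mu\in(0,\sqrt{c/\kappa})$ and numbers $\theta_n\ge0$ with $\sum_n\theta_n<\infty$. For $n=1,2,\dots$, perform Steps 1 and 2.

**Step 1.** Put

$$y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n), \tag{3.1}$$

$$z_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big), \tag{3.2}$$

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\theta_n\Big\}, \tag{3.3}$$

where the quotient is read as $+\infty$ if $Ax_n=Ay_n$.

**Step 2.** Put $x_{n+1}=z_n$.

---

In [22], both algorithms stop if $x_n=y_n$. In that event (3.1) says that $-Ax_n\in Bx_n$, so a run that stops ends at a solution. We let the iterations continue indefinitely, which covers every run that does not stop.

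**Lemma 3.2.** *Let Assumption 3.1 hold. If $w_k\in(A+B)v_k$, $v_k\rightharpoonup q$ and $w_k\to0$, then $q\in S$. Consequently, $\phi(\cdot,u)$ attains its minimum on $S$ for every $u\in E$.*

*Proof.* Fix $t\in(0,c/L)$ and put

$$v=(J+tB)^{-1}(Jq-tAq),\qquad w=\frac{Jq-Jv}{t}+Av-Aq.$$

Then $w\in(A+B)v$. Since $A+B$ is monotone, $\langle v-v_k,w-w_k\rangle\ge0$. Letting $k\to\infty$ and using (2.5), we obtain

$$0\le t\langle v-q,w\rangle\le(tL-c)\|v-q\|^2.$$

Hence $v=q$, so $w=0$ and $q\in S$.

The case $w_k=0$ shows that $S$ is weakly sequentially closed. A minimizing sequence for $\phi(\cdot,u)$ in $S$ is bounded, so it has a weakly convergent subsequence. Its limit is a minimizer by weak lower semicontinuity. □

The next lemma does not depend on how $x_{n+1}$ is chosen, so it serves both algorithms.

**Lemma 3.3.** *Let Assumption 3.1 hold and let the parameters be as in Step 0. Let $\{x_n\}$ be any sequence in $E$, and define $y_n,z_n,\lambda_n$ by (3.1)–(3.3).*

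(i) *There are $\delta>0$ and $n_0$ such that*

$$\phi(p,z_n)\le\phi(p,x_n)-\delta\|x_n-y_n\|^2\qquad\text{for all }p\in S,\ n\ge n_0.$$

(ii) *If $x_n\rightharpoonup q$ and $x_n-y_n\to0$ along a common subsequence, then $q\in S$.*

*Proof.* The quotient in (3.3) is at least $\mu/L$, so $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ by induction. Moreover, $\lambda_n+\sum_{k\ge n}\theta_k$ is nonincreasing. Thus $\{\lambda_n\}$ has a positive limit. By (3.1) and (3.2),

$$w_n:=\frac{Jx_n-Jz_n}{\lambda_n}=\frac{Jx_n-Jy_n}{\lambda_n}+Ay_n-Ax_n\in(A+B)y_n. \tag{3.4}$$

(i) Let $p\in S$. Monotonicity gives $\langle y_n-p,w_n\rangle\ge0$. Write (2.4) with $y=y_n$, once for $x=x_n$ and once for $x=z_n$, and subtract. Using (2.3), (3.2) and (3.3), we get

$$
\begin{aligned}
\phi(p,x_n)-\phi(p,z_n)&=\phi(y_n,x_n)-\phi(y_n,z_n)+2\lambda_n\langle y_n-p,w_n\rangle\\
&\ge c\|x_n-y_n\|^2-\kappa\lambda_n^2\|Ax_n-Ay_n\|^2\\
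&\ge\Big(c-\kappa\mu^2\frac{\lambda_n^2}{\lambda_{n+1}^2}\Big)\|x_n-y_n\|^2.
\end{aligned}
$$

The coefficient tends to $c-\kappa\mu^2>0$, so we may take $\delta=(c-\kappa\mu^2)/2$.

(ii) Along the subsequence, $x_n$ and $y_n$ are bounded and $y_n\rightharpoonup q$. By (F1), the Lipschitz continuity of $A$ and $\inf_n\lambda_n>0$, the second expression in (3.4) tends to $0$ along it. Lemma 3.2 gives $q\in S$. □

**Theorem 3.4** ([22, Theorem 3.4]). *Let Assumption 3.1 hold and let $J$ be weakly sequentially continuous. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$.*

*Proof.* Since $x_{n+1}=z_n$, Lemma 3.3(i) shows that $\ell(p)=\lim_n\phi(p,x_n)$ exists and is finite for each $p\in S$, and that $x_n-y_n\to0$. Hence $\{x_n\}$ is bounded by (2.3), and its weak subsequential limits lie in $S$ by Lemma 3.3(ii).

Let $x_{n_k}\rightharpoonup q$. Take $y=q$ and $x=x_{n_k}$ in (2.4). The weak sequential continuity of $J$ gives

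$$\ell(p)=\phi(p,q)+\ell(q),\qquad p\in S. \tag{3.5}$$

By (2.3), $q$ is therefore the unique minimizer of $\ell$ on $S$. So the bounded sequence $\{x_n\}$ has exactly one weak subsequential limit, and it converges weakly to that point. □

**Remark 3.5.** The proof in [22] also identifies the limit $q$ as the strong limit of $p_n=\Pi_S(x_n)$. This follows from (3.5) and (2.3), because for $n\ge n_0$,

$$\phi(p_n,q)+\ell(q)=\ell(p_n)\le\phi(p_n,x_n)\le\phi(q,x_n)\to\ell(q).$$

---

**Algorithm 2** (Halpern–Tseng type [22]).

Fix $u\in E$ and $\{\alpha_n\}\subset(0,1)$. Keep Steps 0 and 1 of Algorithm 1, and replace Step 2 by

$$x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Jz_n\big). \tag{3.6}$$

---

**Theorem 3.6** ([22, Theorem 3.5]). *Let Assumption 3.1 hold, and suppose that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $\Pi_S(u)$, the unique minimizer of $\phi(\cdot,u)$ on $S$.*

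*Proof.* By Lemma 3.2, choose a minimizer $p$ of $\phi(\cdot,u)$ on $S$. Put $a_n=\phi(p,z_n)$.

Write (2.4) with $y=x_{n+1}$, once for $x=u$ and once for $x=z_n$, and add the results with weights $\alpha_n$ and $1-\alpha_n$. The pairings cancel by (3.6). Discarding the nonnegative term $(1-\alpha_n)\phi(x_{n+1},z_n)$ leaves

$$\phi(p,x_{n+1})\le(1-\alpha_n)a_n+\alpha_n\big[\phi(p,u)-\phi(x_{n+1},u)\big]. \tag{3.7}$$

Lemma 3.3(i), at the index $n+1$, now gives for $n\ge n_0$

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n,\qquad b_n:=\phi(p,u)-\phi(x_{n+1},u)-\frac{\delta}{\alpha_n}\|x_{n+1}-y_{n+1}\|^2. \tag{3.8}$$

Fix $\varepsilon>0$, and suppose that $b_n>\varepsilon$ for infinitely many $n$. Both subtracted terms in $b_n$ are nonnegative, so for these $n$,

$$\phi(x_{n+1},u)\le\phi(p,u)-\varepsilon\qquad\text{and}\qquad\delta\|x_{n+1}-y_{n+1}\|^2\le\alpha_n\phi(p,u).$$

By the first inequality, these points $x_{n+1}$ are bounded, and a subsequence of them converges weakly to some $q$ with $\phi(q,u)\le\phi(p,u)-\varepsilon$. By the second inequality, $\alpha_n\to0$ and Lemma 3.3(ii), we have $q\in S$. This contradicts the choice of $p$.

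Hence there is $N\ge n_0$ such that $b_n\le\varepsilon$ for all $n\ge N$. For such $n$, (3.8) gives $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$, and therefore

$$a_{n+1}-\varepsilon\le a_N\prod_{k=N}^n(1-\alpha_k)\le a_N\exp\Big(-\sum_{k=N}^n\alpha_k\Big)\to0.$$

As $\varepsilon$ was arbitrary, $a_n\to0$. Finally, (2.3) and (3.7) yield

$$c\|x_{n+1}-p\|^2\le a_n+\alpha_n\phi(p,u)\to0.$$

Thus $x_n\to p$. Since $p$ was an arbitrary minimizer, the minimizer is unique. □

**Remark 3.7.** The rule (3.3) enters only through Lemma 3.3. That lemma, and hence both theorems, remain valid for any step sizes with $\inf_n\lambda_n>0$ and

$$\lambda_n\|Ax_n-Ay_n\|\le\nu\|x_n-y_n\|\quad\text{for all large }n,$$

where $0<\nu<\sqrt{c/\kappa}$ is fixed. In this case one takes $\delta=c-\kappa\nu^2$.

## 4. Theoretical applications

The following corollaries recover the applications in [22, Section 4]. We use Rockafellar's theorem [15] that the subdifferential of a proper, convex, lower semicontinuous function on a Banach space is maximal monotone.

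### 4.1. The case of variational inequalities

Let $C\subset E$ be nonempty, closed and convex, and put

$$VI(C,A)=\{p\in C:\langle v-p,Ap\rangle\ge0\text{ for all }v\in C\}.$$

**Corollary 4.1.** *Assume (A1). Let $A:E\to E^*$ be monotone and Lipschitz, with $VI(C,A)\neq\emptyset$. Replace (3.1) by $y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$.*

(i) *If $J$ is weakly sequentially continuous, Algorithm 1 converges weakly to a point of $VI(C,A)$.*

(ii) *If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, Algorithm 2 converges strongly to $\Pi_{VI(C,A)}(u)$.*

*Proof.* Let $B=N_C$ be the normal cone operator, that is, the subdifferential of the indicator function of $C$. Then $S=VI(C,A)$ by definition. If $y=(J+\lambda N_C)^{-1}Jx$, then $y\in C$ and $\langle v-y,Jy-Jx\rangle\ge0$ for all $v\in C$. By (2.4), $\phi(v,x)\ge\phi(v,y)+\phi(y,x)$ for such $v$, so $y=\Pi_C(x)$. The stated formula for $y_n$ thus agrees with (3.1), and Theorems 3.4 and 3.6 apply. □

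### 4.2. The case of convex minimization

**Corollary 4.2.** *Assume (A1). Let $f:E\to\mathbb R$ be convex and differentiable with Lipschitz gradient, let $g:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and suppose that $f+g$ has a minimizer. Take $A=\nabla f$ and $B=\partial g$.*

(i) *If $J$ is weakly sequentially continuous, Algorithm 1 converges weakly to a minimizer of $f+g$.*

(ii) *If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, Algorithm 2 converges strongly to $\Pi_{\operatorname{argmin}(f+g)}(u)$.*

*Proof.* Convexity makes $\nabla f$ monotone, so (A2) holds. Since $f$ is continuous, the sum rule gives $\partial(f+g)=\nabla f+\partial g$, whence $S=\operatorname{argmin}(f+g)$. Theorems 3.4 and 3.6 apply. □

## 5. Conclusions

Both convergence theorems of [22] follow, under their original hypotheses, from the three-point identity and two short lemmas. For the Halpern variant, measuring the error before anchoring places the residual and the distance to the anchor at the same iterate. The usual five-step analysis then reduces to the recursion (3.8) and a single weak compactness argument.
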